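# The Optimal Threshold for Matricizations of a Spiked Symmetric Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The square unfolding of a spiked symmetric tensor of order $p=2q$ has an outlier exactly when a normalized signal-to-noise ratio $\tau$ exceeds $1$ (Szwagier, Mai and Goulart, 2026). We determine how far this threshold can be lowered when the unfolding is replaced by an arbitrary affine map from tensors to Hermitian matrices. For sizes between $Cn^\ell$ and $n^{\ell+1-\varepsilon}$, the answer is a constant $\tau_{q,\ell}$ whose square is the first positive root of an explicit polynomial. Below it, no such map has an eigenvalue at a fixed distance from a set that contains its noise spectrum with overwhelming probability. Above it, an explicit map has such an eigenvalue, and the signal can be recovered with overlap tending to one. At the size of the square unfolding, the optimal threshold is $(\sqrt5-1)/2$ for $p=4$, and of order $q^{1/4}(2-\sqrt2)^q$ for large $q$. It is attained in time $O(n^p\log n)$.

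## 1 Introduction

Fix an even order $p=2q\ge4$ and consider the spiked tensor of Montanari and Richard (2014),
$$X=\lambda\,v^{\otimes p}+Z,\qquad Z=\sqrt{p/n}\;W,\qquad W=\frac1{p!}\sum_{\sigma\in\mathfrak S_p}G^\sigma. \tag{1}$$
Here $v\in\mathbb S^{n-1}$, and $G$ has independent standard Gaussian entries. We let $n\to\infty$ while keeping fixed the ratio
$$\tau:=\frac{\lambda}{\alpha_{p,q}\,n^{(p-2)/4}},\qquad \alpha_{p,q}:=\sqrt{q!/(p-1)!}.$$
Our aim is to find the smallest $\tau$ at which the signal can create an outlier in a matrix of prescribed size that depends affinely on $X$.

### 1.1 Motivation

Szwagier, Mai and Goulart (2026) show that the $n^q\times n^q$ unfolding of $X$ has its phase transition at $\tau=1$. They conjecture that the other unfoldings have their transitions at larger constants. With symmetric noise, the constant would thus depend on how the tensor is turned into a matrix, and the square would be the best reshaping.

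Reshapings are only a few of the linear maps from tensors to matrices. One may also trace out indices, repeat or reweight entries, or add a deterministic matrix. To know how good the constant $\alpha_{p,q}$ is, one needs a lower bound that covers all these choices and loses no constant factor.

### 1.2 State of the Art

Sharp thresholds are known for particular matrices. For asymmetric noise, Ben Arous, Huang and Huang (2023) treat unfoldings, and Feldman and Donoho (2023) also treat the partial trace method of Hopkins et al. (2016).

The Kikuchi matrices (Wein, El Alaoui and Moore, 2019; Hastings, 2020) have size of order $n^\ell$ with $\ell\ge q$. For sign-valued signals and $\ell<3q/2$, Bandeira et al. (2024) locate their transition at $\tau=\binom\ell q^{-1/2}$, which equals $1$ when $\ell=q$. Kothari and Xu (2025) show that $\tau\ge C\ell^{-(p-2)/4}$ suffices at every fixed level. Li (2025) reaches every fixed $\tau>0$ in polynomial time by counting subgraphs. Bandeira et al. (2026) describe the limiting noise spectrum of Kikuchi matrices by partially commuting semicircular variables, and leave the exact spike threshold aside.

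The closest general lower bounds come from low-degree polynomials (Kunisky, Wein and Bandeira, 2022; Kunisky, Moore and Wein, 2024). Under a tail assumption on the noise spectrum, a spectral method is simulated in degree $O(\log n)$. This rules it out for $\tau\le c(\log n)^{-(p-2)/4}$. The argument gives nothing at fixed $\tau>0$, where the likelihood ratio of logarithmic degree has unbounded norm.

### 1.3 Contributions

Our main result, Theorem 1, is an unconditional lower bound for every affine map of size at most $n^{\ell+1-\varepsilon}$, valid for $\tau<\tau_{q,\ell}$. Theorem 2 and Corollary 3 give a matching construction of size $O(n^\ell)$ for $\tau>\tau_{q,\ell}$. Proposition 4 evaluates the threshold. In particular, among matrices of its own size, the square unfolding is suboptimal by a factor exponential in the order.

The lower bound expands a spectral statistic over $p$-regular multigraphs, as in Kunisky, Moore and Wein (2024). The new step is that a matrix of size at most $n^{\ell+1-\varepsilon}$ only sees graphs that can be routed along $\ell$ strands, apart from a bounded number of breaks. This is a norm analogue of the width argument of Nisan (1991).

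The construction combines the unfolding with its partial traces. It is modeled on the Bethe Hessian of Saade, Krzakala and Zdeborová (2014). Its analysis uses approximate versions of the commutation relations that describe the limit in Bandeira et al. (2026).

Section 2 sets up the objects, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

Tensors carry the Frobenius inner product, so $W$ is a standard Gaussian vector of $\mathrm{Sym}^p(\mathbb R^n)$. For matrices, $\|\cdot\|$ is the operator norm and $\mathrm{Sp}$ is the spectrum. Constants $c,C>0$ do not depend on $n$ and may change between lines. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-\kappa})$ for every $\kappa$.

For $\Sigma\subset\mathbb R$, we write $\Sigma^\delta$ for its open $\delta$-neighborhood. We write $\mathrm{out}_\Sigma(M)$ for the number of eigenvalues of $M$ outside $\Sigma$.

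### 2.2 Pencils and Traced Unfoldings

**Definition (Pencil).** A *pencil of size $N$* is a deterministic affine map $M=A_0+L$ from $\mathrm{Sym}^p(\mathbb R^n)$ to Hermitian $N\times N$ matrices, with linear part $L$. It is *normalized* if $\|\mathbb E\,L(Z)^2\|\le1$.

Normalization only fixes the scale. For $1\le s\le q$, the *traced unfolding* is the $n^s\times n^s$ matrix
$$T_s(X)_{IJ}:=\frac1{\alpha_{p,q}\,n^{(p-2)/4}}\sum_{K\in[n]^{q-s}}X_{IJKK}.$$
Thus $T_q$ is the square unfolding and $T_1$ is the usual partial trace.

We call the factors of $\mathcal V:=(\mathbb R^n)^{\otimes\ell}$ *strands*, and use the following operators on $\mathcal V$, for $S\subset[\ell]$ and distinct $a,b\in[\ell]$.

- $T_S$ applies $T_{|S|}$ to the strands in $S$.
- $P_S$ averages over the permutations of the strands in $S$.
- $R_S$ applies $vv^\top$ to each strand in $S$, so that $T_S(X)=T_S(Z)+\tau R_S$.
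- $E_{ab}$ projects strands $a,b$ onto $n^{-1/2}\sum_k e_k\otimes e_k$.
- $\Pi$ projects onto the *harmonic* tensors, the symmetric tensors annihilated by every $E_{ab}$.

### 2.3 Packings and Heaps

A *piece* is a set $S\subset[\ell]$ with $1\le|S|\le q$. Its weight is $w_S:=w_{|S|}$, where
$$w_s:=\binom qs2^{s-q}.$$
A *packing* is a possibly empty family of pairwise disjoint pieces. Define
$$\mu_\ell(y):=\sum_{\text{packings }\mathcal I}\ \prod_{S\in\mathcal I}(-y\,w_S),\qquad \mu_0:=1.$$
This is an independence polynomial of the kind studied by Shearer (1985).

**Lemma 1 (First Root).** For $\ell\ge1$, the polynomial $\mu_\ell$ has a smallest positive root $y_\ell$. This root is simple, and $y_1>y_2>\cdots$.

*Proof.* Distinguishing the piece that contains $m$, if there is one, gives
$$\mu_m=\mu_{m-1}-y\sum_{s=1}^{\min(m,q)}\binom{m-1}{s-1}w_s\,\mu_{m-s}. \tag{2}$$
We have $y_1=1/w_1$. For $m\ge2$, induction and (2) give $\mu_m(y_{m-1})<0$, so $y_m<y_{m-1}$. Finally, $\mu_m'=-\sum_s\binom ms w_s\mu_{m-s}$ is negative at $y_m$. ∎

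The threshold of this paper is
$$\tau_{q,\ell}:=\sqrt{y_\ell}.$$

A *heap* is a finite word of pieces, considered up to exchanges of adjacent disjoint pieces. We write $|\omega|$ for the length of a heap $\omega$, and $w_\omega$ for the product of its weights.

**Lemma 2 (Cartier and Foata, 1969; Viennot, 1986).** As formal series, $\sum_\omega w_\omega y^{|\omega|}=1/\mu_\ell(y)$.

The coefficients are nonnegative, so by Pringsheim's theorem the series has radius of convergence $y_\ell$.

### 2.4 Useful Tools

Besides Gaussian concentration and hypercontractivity, we use the following standard facts.

**(F1) Hermite expansion.** If $f$ and each of its derivatives are bounded, then $\mathbb E f(W)^2=\sum_k\|\hat f_k\|^2/k!$, where $\hat f_k:=\mathbb E\nabla^kf(W)$.

**(F2) Spherical moments.** For a perfect matching $\pi$ of $pk$ indices, let $\Delta_\pi$ be the corresponding product of Kronecker deltas. For $v$ uniform on the sphere,
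$$\mathbb E\,v^{\otimes pk}=\Lambda_k^{-1}\sum_\pi\Delta_\pi,\qquad\Lambda_k:=n(n+2)\cdots(n+pk-2)\ge n^{qk}.$$
Taking the inner product with $\Delta_\pi$ gives $\sum_{\pi'}\langle\Delta_\pi,\Delta_{\pi'}\rangle=\Lambda_k$.

**(F3) Partial traces.** If $B\succeq0$ acts on $\mathbb C^N\otimes\mathbb C^m$, then $\|B\|\le m\|\mathrm{Tr}_2B\|$. Indeed, the $m^2$ conjugates of $B$ by the Weyl unitaries of $\mathbb C^m$ sum to $m\,\mathrm{Tr}_2B\otimes I$.

**(F4) Harmonic projection.** On symmetric tensors, viewed as forms in a variable $z$, the operator $\sum_{a<b}E_{ab}$ is $|z|^2/(2n)$ times the Laplacian. Its eigenvalues are $j(n+2\ell-2j-2)/n$ for $0\le j\le\ell/2$. Hence $I-\Pi\preceq\sum_{a<b}E_{ab}$ on symmetric tensors.

**(F5) Linearization** (Anderson, 2013; Mingo and Speicher, 2017, Chapter 10). Let $P$ be a self-adjoint polynomial in noncommuting self-adjoint variables. There are a row $u$ and a self-adjoint matrix $B$, with entries of degree at most one, such that $B^{-1}$ has polynomial entries and $P=-uB^{-1}u^*$.

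## 3 Main Results

### 3.1 Lower Bound

Below $\tau_{q,\ell}$, the outliers of any pencil are controlled by those it already has on pure noise.

**Theorem 1 (Lower Bound).** Fix $\ell\ge1$, $\varepsilon,\delta\in(0,1]$, $\kappa>0$ and $\tau<\tau_{q,\ell}$. Let $v$ be uniform on $\mathbb S^{n-1}$ and independent of $Z$. There is a constant $C$ such that, for all large $n$, every normalized pencil $M$ of size $N\le n^{\ell+1-\varepsilon}$ and every closed set $\Sigma\subset[-n,n]$ satisfy
$$\mathbb E\,\mathrm{out}_{\Sigma^\delta}(M(X))\le C\left(\mathbb E\,\mathrm{out}_\Sigma(M(Z))^2\right)^{1/2}+Cn^{-\kappa}.$$
In particular, if $\mathrm{Sp}\,M(Z)\subset\Sigma$ w.o.p., then $\mathrm{Sp}\,M(X)\subset\Sigma^\delta$ w.o.p.

The pencil need not be equivariant or efficiently computable, and $A_0$ is unrestricted. The set $\Sigma$ may depend on $n$ and may have gaps, so interior outliers are also excluded.

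**Remark (Probability of Confinement).** Suppose that $\sup_{\|u\|=1}\mathrm{Var}(u^*L(Z)u)=o(1/\log n)$, as holds for the square unfolding. By Weyl's inequality and Gaussian isoperimetry, confinement of the noise spectrum to $\Sigma$ with probability $1/2$ then implies confinement to $\Sigma^\delta$ w.o.p.

### 3.2 A Matching Construction

For $x>0$, define the following symmetric matrix on harmonic tensors:
$$H_x(X):=\Pi\Bigg[\sum_{\text{packings }\mathcal I}\ \prod_{S\in\mathcal I}w_S\big(x^2-x\,T_S(X)\big)\Bigg]\Pi. \tag{3}$$
The factors in each product act on disjoint strands, so they commute. The size of $H_x$ is at most $\binom{n+\ell-1}{\ell}$.

**Theorem 2 (Outlier and Recovery).** Let $\tau>\tau_{q,\ell}$ and $v\in\mathbb S^{n-1}$. Choose $0<x<\tau_{q,\ell}$ with $\mu_\ell(x\tau)<0$, which is possible by Lemma 1.

1. For every $\delta>0$, one has $H_x(Z)\succeq-\delta$ w.o.p.
2. There is $c>0$ such that $\lambda_{\min}(H_x(X))\le-c$ with probability tending to one.
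3. From $X$ and a bottom eigenvector of $H_x(X)$, one can compute a unit vector $\hat v$ with $|\langle\hat v,v\rangle|\to1$ in probability. For $\ell\le q$, such an estimator is computable from $X$ in $O(n^p\log n)$ arithmetic operations.

The matrix $H_x$ is polynomial in $X$, but it can be linearized at the cost of a constant factor in size. Hence Theorem 1 is sharp.

**Corollary 3 (Sharpness).** Let $\tau>\tau_{q,\ell}$. There are $\delta>0$, a compact set $\Sigma$ and normalized pencils $M$ of size $O(n^\ell)$ such that $\mathrm{Sp}\,M(Z)\subset\Sigma$ w.o.p., while $\mathrm{Sp}\,M(X)\not\subset\Sigma^\delta$ with probability tending to one.

**Example ($p=4$, $\ell=2$).** Here $w_1=w_2=1$, and $H_x$ is the compression of
$$\big((1+x^2)I-xT_1\big)^{\otimes2}+x^2I-xT_2$$
to traceless symmetric matrices. Since $\mu_2(y)=(1-y)^2-y$, the threshold is $(\sqrt5-1)/2$. The partial trace $T_1$ and the unfolding $T_2$ each need $\tau>1$ when used alone.

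### 3.3 Values of the Threshold

**Proposition 4 (Threshold Values).**

1. For $p=4$, the number $\tau_{2,\ell}^{-1}-\tau_{2,\ell}$ is the largest zero of the probabilists' Hermite polynomial $\mathrm{He}_\ell$.
2. As $q\to\infty$, one has $\tau_{q,q}\asymp q^{1/4}(2-\sqrt2)^q$.
3. For fixed $q$ and $\ell\to\infty$, one has $\tau_{q,\ell}^2\sim(q-1)!\,(q-1)^{q-1}q^{-q}\,\ell^{1-q}$.

The table lists $\tau_{q,\ell}$. The bold entries correspond to the size of the square unfolding, whose own threshold is $1$.

| | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell=4$ |
|---|---|---|---|---|
| $p=4$ | 1 | **0.618** | 0.457 | 0.370 |
| $p=6$ | 1.155 | 0.598 | **0.377** | 0.266 |
| $p=8$ | 1.414 | 0.646 | 0.363 | **0.230** |

For comparison, when $p=8$ the Kikuchi matrix of size $\asymp n^5$ has threshold $5^{-1/2}\approx0.447$. The matrix (3) does better at size $\asymp n^3$.

## 4 Discussion

The best threshold for pencils is a step function of the exponent of their size. Nothing is gained between $Cn^\ell$ and $n^{\ell+1-\varepsilon}$, and the threshold drops strictly at each integer exponent. At the exponent $q$, the gain over unfolding comes from the traces $T_s$ with $s<q$. These involve only entries with repeated indices, a vanishing fraction of the tensor.

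Theorem 1 concerns affine maps and outliers at a fixed distance from the noise spectrum. It does not cover the long unfoldings, whose outliers at this scale have vanishing relative distance, or general matrices with nonlinear entries. We have not treated odd orders.

Two questions remain within the class of pencils. We do not know whether confinement w.o.p. can always be weakened to confinement with probability $1-o(1)$. Also, the outlier of Corollary 3 lies in a spectral gap, and we do not know whether the largest eigenvalue of a pencil can attain $\tau_{q,\ell}$.

## Appendix A. Proofs

### A.1 Lower Bound (Theorem 1)

Absorb the factor $\sqrt{p/n}$ into $L$. The noise and spiked matrices become $A_0+L(W)$ and $A_0+L(W+V)$, where
$$V=\theta\,n^{q/2}v^{\otimes p},\qquad\theta^2=\tau^2q!/p!.$$
Write $L(Y)=\sum_{i\in[n]^p}Y_iA_i$, with $A_i$ Hermitian and invariant under permutations of the multi-index $i$. Normalization gives $\sum_iA_i^2\preceq I$.

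A *chain* of length $k$ is a tensor with entries
$$\mathsf C_{i^1\cdots i^k}=u^*U_kA_{i^k}\cdots U_1A_{i^1}u',$$
where $u,u'$ are unit vectors and the $U_t$ are unitary.

A *diagram* is a perfect matching $\pi$ of $[k]\times[p]$, viewed as a multigraph on the vertices $1,\dots,k$, each with $p$ labeled legs. A leg is *incoming* if it is matched to an earlier vertex, and *outgoing* if it is matched to a later one. The remaining legs form loops. A vertex is *balanced* if it has equally many incoming and outgoing legs.

Scan the vertices in increasing order while maintaining an interval $\mathcal R$, called the current *run*, which is initially empty. Declare $t$ a *break* if it is unbalanced, or if more than $\ell$ edges enter $\mathcal R\cup\{t\}$ from vertices before that interval. After a break, start a new empty run. Otherwise append $t$ to $\mathcal R$. Let $r(\pi)$ be the number of breaks.

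**Lemma 3 (Cost of a Break).** If $N\le n^{\ell+1-\varepsilon}$, every chain and every diagram satisfy
$$|\langle\mathsf C,\Delta_\pi\rangle|\le n^{qk/2}\,n^{-\varepsilon r(\pi)/2}.$$

*Proof.* Let $\mathcal E_t$ be the set of edges between $\{1,\dots,t\}$ and its complement. Contracting one vertex at a time gives
$$n^{-qk/2}\langle\mathsf C,\Delta_\pi\rangle=u^*\Gamma_k\cdots\Gamma_1u',$$
where $\Gamma_t$ maps $\mathbb C^N\otimes(\mathbb C^n)^{\otimes\mathcal E_{t-1}}$ to $\mathbb C^N\otimes(\mathbb C^n)^{\otimes\mathcal E_t}$. It acts as the identity on edges passing over $t$, and we omit such factors. If $t$ has $a$ incoming legs, $b$ outgoing legs and $j$ loops, its blocks are
$$(\Gamma_t)_{JI}=n^{-q/2}\,U_t\sum_{K\in[n]^j}A_{IJKK},\qquad I\in[n]^a,\ J\in[n]^b.$$
The Cauchy–Schwarz inequality in $K$ and the identity $a+b+2j=2q$ give
$$\sum_{I,J}(\Gamma_t)_{JI}^*(\Gamma_t)_{JI}\preceq n^{j-q}\sum_iA_i^2\preceq n^{-(a+b)/2}I. \tag{4}$$
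The same bound holds with the adjoint on the other factor. Applying (F3) to $\Gamma_t^*\Gamma_t$ and to $\Gamma_t\Gamma_t^*$ gives $\|\Gamma_t\|\le n^{-|a-b|/4}$. So every $\Gamma_t$ is a contraction. Since $a-b$ is even, $\|\Gamma_t\|\le n^{-1/2}$ at an unbalanced vertex.

Next consider an interval of balanced vertices entered by $m$ edges. Let $\Gamma$ be the product of its operators, omitting the edges that pass over the whole interval. We claim that
$$\|\Gamma\|_{\mathrm F}^2\le Nn^{-m}. \tag{5}$$
For the empty interval, $\Gamma=I_N$. Now append a vertex $t$ with $s$ incoming edges, of which $s'$ come from before the interval. Let $B$ be the partial trace of $\Gamma_t^*\Gamma_t$ over these $s'$ edges. By (4) and (F3), $\|B\|\le n^{s-s'}n^{-s}=n^{-s'}$. The old product acts as the identity on these edges. The new squared Frobenius norm is therefore
$$\mathrm{tr}\big(\Gamma^*(B\otimes I)\Gamma\big)\le n^{-s'}\|\Gamma\|_{\mathrm F}^2,$$
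which proves (5) by induction.

For a balanced break together with the run before it, $m\ge\ell+1$, and (5) bounds the norm by $n^{-\varepsilon/2}$. Each break thus contributes a factor at most $n^{-\varepsilon/2}$, and these factors come from disjoint intervals. ∎

Let $\mathcal D_{k,r}$ be the set of diagrams with $k$ vertices and $r$ breaks. Let $\overline{\mathcal D}_{k,r}$ be the set of diagrams obtained from these by permuting the vertices. Put $F_r:=((2\ell+p)(r+1))!$.

**Lemma 4 (Counting Diagrams).** One has $|\mathcal D_{k,r}|\le C^kF_r$, with $C$ depending only on $p$ and $\ell$. If $\tau<\tau_{q,\ell}$, then
$$\sum_k\frac{\theta^{2k}}{k!}\,|\overline{\mathcal D}_{k,r}|\le e^{(p-1)!!\,\theta^2}\,\theta^{2r}F_r\,\mu_\ell(\tau^2)^{-(r+1)}. \tag{6}$$

*Proof.* Call a vertex *isolated* if all its legs form loops. There are $(p-1)!!$ ways to form these loops.

Give distinct colors in $[\ell]$ to the edges entering a run. At each vertex of the run, pass the colors of the incoming legs to the outgoing legs, assigning increasing colors to increasing leg labels. Each color then follows an increasing path, so the colors at a non-isolated vertex form a piece $S$.

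The *type* of such a vertex records $S$, the incoming leg of each color, the set of outgoing legs, and the loops. For a given $S$ of size $s$, the number of types is
$$\frac{p!}{(p-s)!}\binom{p-s}{s}\,(2q-2s-1)!!=\frac{p!}{q!}\,w_s. \tag{7}$$
The word of types determines all edges inside the run, because consecutive occurrences of a color are joined. At most $2\ell$ legs per run and $p$ legs per break remain to be matched, which can be done in at most $F_r$ ways. Recording for each vertex its type, its loops if it is isolated, or the fact that it is a break, gives the first bound.

For the second bound, attach to each letter the label of its vertex. Exchanging adjacent letters with disjoint pieces, together with their labels, does not change the edges. Fix one representative word for each heap. An element of $\overline{\mathcal D}_{k,r}$ with $k_0$ isolated vertices is then specified by:

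- $r+1$ heaps, with a type for each letter;
- labels for the letters and the $r$ breaks, in $k!/k_0!$ ways;
- loops at the isolated vertices, in $((p-1)!!)^{k_0}$ ways;
- one of at most $F_r$ matchings of the remaining legs.

By (7), the types of a piece $S$ have total weight $\theta^2(p!/q!)w_S=\tau^2w_S$. Summing with Lemma 2 gives (6). ∎

*Proof of Theorem 1.* **A smooth count of outliers.** Put $h=\lceil(\kappa+\ell+1)\log n\rceil$ and $a=2e/\delta$. Let $\varphi$ be the probability density proportional to $(\sin(ay)/(ay))^{2h}$. Its mass outside $(-\delta/2,\delta/2)$ is at most $C\sqrt h\,e^{-2h}\le Ce^{-h}$. Its Fourier transform is supported in $[-d,d]$, where $d=2ah=O(\log n)$. Set
$$\chi=1-\mathbf 1_{\Sigma^{\delta/2}}*\varphi,\qquad f(Y)=\mathrm{tr}\,\chi(A_0+L(Y)).$$
For large $n$, the outlier counts of $A_0+L(Y)$ satisfy
$$\tfrac12\,\mathrm{out}_{\Sigma^\delta}\le f\le\mathrm{out}_\Sigma+Cn^{-\kappa}.$$
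It therefore suffices to prove
$$\mathbb Ef(W+V)\le C\big(\mathbb Ef(W)^2\big)^{1/2}+Cn^{-\kappa}. \tag{8}$$

**Derivatives are mixtures of chains.** We have $\chi(y)=\int e^{\mathrm ity}\nu(dt)$, where $\nu$ is supported in $[-d,d]$ and has total variation at most $Cnd\le n^2$. For Hermitian $A$ and $B$, Duhamel's formula gives
$$\frac{d^k}{ds^k}\Big|_{s=0}e^{\mathrm it(A+sB)}=(\mathrm it)^k\,\mathbb E\big[e^{\mathrm its_kA}B\cdots Be^{\mathrm its_0A}\big],$$
with $(s_0,\dots,s_k)$ uniform on the simplex. Expand the trace in an orthonormal basis. Then $\nabla^kf(Y)$ is the symmetrization, over its $k$ arguments, of an integral of chains against a complex measure of total variation at most $n^{\ell+3}d^k$. The same holds for $\hat f_k$.

**Truncation.** Let $D=2\lceil\log^2n\rceil$. For large $n$ and $1\le r\le D$, we have $F_r\le n^{\varepsilon r/8}$. Hence, for $k\le D$ and every fixed $r_0\ge1$, Lemma 4 gives
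$$\sum_\pi n^{-\varepsilon r(\pi)/2}\le C^k,\qquad\sum_{\pi:\,r(\pi)\ge r_0}n^{-\varepsilon r(\pi)/2}\le C^kn^{-\varepsilon r_0/4}, \tag{9}$$
with $C$ independent of $r_0$. By (F2), Lemma 3 and (9),
$$\mathbb E\|L(V)\|^D\le\mathbb E\,\mathrm{tr}\,L(V)^D\le NC^D.$$
The $D$-th derivative of $f$ in direction $V$ is everywhere at most $n^{\ell+3}d^D\|L(V)\|^D$ in absolute value. Taylor's formula thus gives
$$\mathbb Ef(W+V)=\sum_{k<D}\frac{\theta^kn^{qk/2}}{k!\,\Lambda_k}\sum_\pi\langle\hat f_k,\Delta_\pi\rangle+O\big(n^{2\ell+4}(Cd/D)^D\big). \tag{10}$$
The remainder is $O(n^{-\kappa})$.

Let $\mathcal G_k=\bigcup_{r<r_0}\overline{\mathcal D}_{k,r}$. We split (10) according to whether $\pi\in\mathcal G_k$.

**Diagrams outside $\mathcal G_k$.** This set is invariant under vertex permutations, so the symmetrization in $\hat f_k$ can be dropped when summing over it. All its diagrams have at least $r_0$ breaks. By Lemma 3 and (9), their total contribution is at most
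$$n^{\ell+3}\sum_k\frac{(Cd)^k}{k!}\,n^{-\varepsilon r_0/4}\le n^{\ell+3}e^{Cd}n^{-\varepsilon r_0/4}.$$
Since $d=O(\log n)$, a sufficiently large *constant* $r_0$ makes this at most $n^{-\kappa}$.

**Diagrams in $\mathcal G_k$.** The inner products $\langle\Delta_\pi,\Delta_{\pi'}\rangle$ are nonnegative, so (F2) gives $\|\sum_{\pi\in\mathcal G_k}\Delta_\pi\|^2\le\Lambda_k|\mathcal G_k|$. By the Cauchy–Schwarz inequality and (F1), these diagrams contribute at most
$$\big(\mathbb Ef(W)^2\big)^{1/2}\Big(\sum_k\frac{\theta^{2k}|\mathcal G_k|}{k!}\Big)^{1/2}.$$
The last factor is a finite constant by (6). This proves (8). ∎

### A.2 Outlier and Recovery (Theorem 2)

Write $T_S(Z)=\sum_{i\in[n]^p}G_iA_{S,i}$. Let $s=|S|$ and $j=q-s$, and split $i=(I,J,K)\in[n]^s\times[n]^s\times[n]^{2j}$. Then
$$A_{S,i}=\sqrt{\frac{p!}{q!}}\ \frac1{p!}\sum_{\sigma\in\mathfrak S_p}B_{S,\sigma i},\qquad B_{S,i}=n^{-q/2}\,\delta_{K_1K_2}\cdots\delta_{K_{2j-1}K_{2j}}\,e_Ie_J^\top,$$
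where $e_Ie_J^\top$ acts on the strands in $S$. The matrices $A_{S,i}$ are symmetric, and
$$\sum_iB_{S,i}^\top B_{S,i}=\sum_iB_{S,i}B_{S,i}^\top=I. \tag{11}$$

We work with $\mathcal V$-valued polynomials $\psi(G)$, with $\|\psi\|^2=\mathbb E|\psi(G)|^2$. The adjoint of $\partial_i=\partial/\partial G_i$ is $\partial_i^*=G_i-\partial_i$. One has
$$\partial_i\partial_{i'}^*=\delta_{ii'}+\partial_{i'}^*\partial_i,\qquad\sum_i\|\partial_i\psi\|^2\le(\deg\psi)\|\psi\|^2. \tag{12}$$
Define $c_S=\sum_iA_{S,i}\partial_i^*$. Multiplication by $T_S(Z)$ is $c_S+c_S^*$. The operators $c_S$ and $c_{S'}$ commute when $S\cap S'=\varnothing$. Both $c_S$ and $c_S^*$ commute with deterministic matrices acting on strands outside $S$.

Norms of these operators are taken on polynomials of degree $O(\log^2n)$. We write $\approx$ when two operators, or two vectors, differ by $o(1)$ in norm.

**Lemma 5 (Commutation Relations).** One has $\|c_S\|=O(1)$. If $a\in S$, then $E_{ab}c_S\approx0$ and $R_{\{a\}}c_S\approx0$. Moreover,
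$$c_S^*c_{S'}\approx\mathbf 1_{S=S'}\,w_S^{-1}P_S+\mathbf 1_{S\cap S'=\varnothing}\,c_{S'}c_S^*+\sum_{\{a,b\}\subset S\cup S'}K_{ab}E_{ab}, \tag{13}$$
where the $K_{ab}$ are deterministic matrices of bounded norm.

*Proof.* By (12),
$$c_S^*c_{S'}=\sum_iA_{S,i}A_{S',i}+\sum_{i,i'}A_{S,i}A_{S',i'}\,\partial_{i'}^*\partial_i. \tag{14}$$

The first sum equals $\frac1{q!}\sum_\sigma D_\sigma$, where $D_\sigma=\sum_iB_{S,i}B_{S',\sigma i}$ has norm at most one by (11). After summation, $D_\sigma$ is $n^{\gamma-q}$ times a product of deltas pairing its row and column indices, where $\gamma$ is the number of closed index cycles. If two column indices $a,b$ are paired, then $a,b\in S\cup S'$ and $D_\sigma=D_\sigma E_{ab}$. Otherwise $D_\sigma$ is $n^{\gamma-q}$ times a permutation of strands.

Every closed cycle passes through a strand of $S\cap S'$, or through a traced pair of each of the two factors. Therefore
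$$\gamma\le|S\cap S'|+q-\max(|S|,|S'|)\le q.$$
The value $\gamma=q$ requires that $S=S'$, that each shared strand closes on itself, and that traced pairs are matched to traced pairs. For each permutation of $S$ there are $2^jj!$ such choices of $\sigma$. Their total contribution is $(2^jj!\,s!/q!)P_S=w_S^{-1}P_S$. The other permutation terms are $O(1/n)$.

If $S\cap S'=\varnothing$, the second sum in (14) is exactly $c_{S'}c_S^*$. Otherwise, by (12), its norm is at most $O(\log^2n)$ times the norm of the block matrix with $(i',i)$ block $B_{S,i}B_{S',i'}$. This matrix is $n^{-q}$ times a product of deltas pairing its indices. A delta joining two row indices, or two column indices, contributes a factor $\sqrt n$ to the norm, and the others contribute $1$. There is one delta of the former kind for each traced pair and one for each strand of $S\triangle S'$. Their number is $2q-2|S\cap S'|$, so the norm is $n^{-|S\cap S'|}\le1/n$. This proves (13), and taking $S'=S$ gives $\|c_S\|=O(1)$.

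Finally, let $E$ be $E_{ab}$ or $R_{\{a\}}$, with $a\in S$. By (11), the map $\Phi u=\sum_iB_{S,i}u\otimes e_i$ is an isometry. By (12), $\|c_S^*E\|\le O(\log n)\|E\Phi\|$. Every vector in the range of $\Phi$ has strand $a$ and one index of $i$ in the state $n^{-1/2}\sum_ke_k\otimes e_k$. Hence $\|E_{ab}\Phi\|\le n^{-1}$ and $\|R_{\{a\}}\Phi\|\le n^{-1/2}$. Taking adjoints concludes the proof. ∎

Set $b_S=xw_Sc_S$ and $\beta_S=x^2w_S$. A packing or heap in the subscript denotes the product over its pieces. For $U\subset[\ell]$, with sums over packings $\mathcal I$ of pieces contained in $U$, define
$$\mathcal H_U=\sum_{\mathcal I}\prod_{S\in\mathcal I}(\beta_S-b_S-b_S^*),\qquad\mathcal N_U=\sum_{\mathcal I}\ \sum_{\mathcal I=\mathcal A\sqcup\mathcal B\sqcup\mathcal C}(-1)^{|\mathcal B|+|\mathcal C|}\beta_{\mathcal A}\,b_{\mathcal B}\,b_{\mathcal C}^*.$$
Then $\Pi\mathcal H_{[\ell]}\Pi$ is multiplication by $H_x(Z)$. In $\mathcal H_U$, move the adjoints to the right using (13). Each resulting $E_{ab}$ commutes with the other factors, since the pieces are disjoint. Thus
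$$\mathcal H_U\approx\mathcal N_U+\sum_{a<b}K'_{ab}E_{ab}, \tag{15}$$
for operators $K'_{ab}$ of bounded norm.

*Proof of part 1.* We show that $H_x(Z)$ is asymptotically a square. We claim that, for packings $\mathcal I$ and $\mathcal J$,
$$b_{\mathcal I}^*b_{\mathcal J}\Pi\approx\mathbf 1_{\{\mathcal I\cup\mathcal J\text{ is a packing}\}}\ \beta_{\mathcal I\cap\mathcal J}\,b_{\mathcal J\setminus\mathcal I}\,b^*_{\mathcal I\setminus\mathcal J}\,\Pi. \tag{16}$$
This is trivial for empty $\mathcal I$. To add a piece $S$ to $\mathcal I$, apply $b_S^*$ to the right side. We may assume that $\mathcal I\cup\mathcal J$ is a packing. If $S$ meets no piece of $\mathcal J\setminus\mathcal I$, move $b_S^*$ through these pieces by (13). If it meets some $S'\in\mathcal J\setminus\mathcal I$, write $b_{S'}$ first and apply (13). The main term is $\beta_SP_S$ when $S=S'$, and zero otherwise. The factor $P_S$ commutes with the remaining factors, and $P_S\Pi=\Pi$.

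In both cases, each error term contains some $E_{ab}$ with $a,b$ outside all pieces of $\mathcal I\setminus\mathcal J$. If $\{a,b\}$ meets the piece of a factor $b_{S''}$ to its right, the term is negligible by Lemma 5. Otherwise $E_{ab}$ commutes through to $\Pi$, and $E_{ab}\Pi=0$. This proves (16).

Put $Q=\sum_{\mathcal J}(-1)^{|\mathcal J|}b_{\mathcal J}$. Summing (16) and using (15),
$$\Pi Q^*Q\Pi\approx\Pi\mathcal N_{[\ell]}\Pi\approx\Pi\mathcal H_{[\ell]}\Pi.$$
Let $k=\lceil\log^2n\rceil$. Compress multiplication by $H_x(Z)$ to polynomials of degree at most $k\ell$ with harmonic values. By the last display, the spectrum of this compression lies in $[-o(1),C]$. Since $H_x$ has degree at most $\ell$ in $G$, the compression does not affect its first $k$ powers applied to a constant vector. Summing over an orthonormal basis of constant vectors gives
$$\mathbb E\,\mathrm{tr}\,(C-H_x(Z))^{2k}\le n^\ell(C+o(1))^{2k}.$$
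Markov's inequality proves part 1. ∎

The same argument gives $\mathbb E\,\mathrm{tr}\,T_S(Z)^{2k}\le n^\ell C^{2k}$. Consequently,
$$\|T_S(Z)\|\le C\ \text{ w.o.p., and each fixed moment of }\|T_S(Z)\|\text{ is bounded.} \tag{17}$$

*Proof of part 2.* Let $\Omega=v^{\otimes\ell}$, viewed as a constant polynomial. For every fixed heap $\omega$,
$$E_{ab}\,b_\omega\Omega\approx0,\qquad R_{[\ell]\setminus U}\,b_\omega\Omega\approx\mathbf 1_{\{\text{all pieces of }\omega\text{ lie in }U\}}\,b_\omega\Omega. \tag{18}$$
Indeed, move the projection to the right until it meets a piece, and apply Lemma 5. If it meets none, use $\|E_{ab}\Omega\|=n^{-1/2}$ or $R_{[\ell]\setminus U}\Omega=\Omega$.

Similarly, move $b_S^*$ to the right until it meets a piece intersecting $S$. By (13), (18) and $b_S^*\Omega=0$,
$$b_S^*b_\omega\Omega\approx\begin{cases}\beta_SP_S\,b_{\omega'}\Omega&\text{if }\omega=S\omega'\text{ as heaps},\\0&\text{otherwise.}\end{cases}$$
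The heap $\omega'$ is unique when it exists.

Let $\psi_{U,k}$ be the sum of $b_\omega\Omega$ over heaps of length $k$ with pieces in $U$, and put $\psi_{U,-1}=0$. This sum is invariant under permutations of the strands in $U$. Hence
$$b_S^*\psi_{U,k}\approx\beta_S\psi_{U,k-1}\qquad(S\subset U).$$
Iterating, with sums over the same heaps,
$$\|\psi_{U,k}\|^2=\sum_\omega\langle\Omega,b_\omega^*\psi_{U,k}\rangle\longrightarrow x^{2k}\sum_\omega w_\omega.$$
Different values of $k$ lie in different Wiener chaoses, so they are orthogonal.

Put $\psi_U=\sum_{k\le m}\psi_{U,k}$. Let $n\to\infty$ first, and then $m\to\infty$. Since $x^2<y_\ell$, Lemmas 1 and 2 give
$$\|\psi_U\|^2\to\frac1{\mu_{|U|}(x^2)},\qquad\|b_S^*\psi_U-\beta_S\psi_U\|\to0\quad(S\subset U).$$
Together with (15) and (18), this yields
$$\langle\psi_U,\mathcal H_U\psi_U\rangle\to\frac{\sum_{\mathcal I}\prod_{S\in\mathcal I}(\beta_S-2\beta_S)}{\mu_{|U|}(x^2)}=1. \tag{19}$$

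Substitute $T_S(X)=T_S(Z)+\tau R_S$ in (3). The bracket becomes
$$\sum_{\text{packings }\mathcal K}\ \prod_{S\in\mathcal K}(-x\tau w_S)\ R_{[\ell]\setminus U}\,\mathcal H_U\,R_{[\ell]\setminus U},\qquad U=[\ell]\setminus\textstyle\bigcup\mathcal K. \tag{20}$$
Let $\psi=\Pi\psi_{[\ell]}$. By (F4) and (18), $\psi\approx\psi_{[\ell]}$ and $R_{[\ell]\setminus U}\psi\approx\psi_U$. Hence (19) and (20) give
$$\mathbb E\big[\psi^\top H_x(X)\psi\big]\to\mu_\ell(x\tau)<0.$$
Fix a large $m$, and write $\xi=\lambda_{\min}(H_x(X))$. Then $\mathbb E[\xi|\psi|^2]\le-c$ for large $n$. Since $\psi$ has degree at most $m$, hypercontractivity gives $\mathbb E|\psi|^4=O(1)$.

It remains to show that $\xi$ concentrates. The Cauchy–Schwarz inequality gives $\|T_s(Z)\|_{\mathrm F}\le Cn^{-s/2}\|G\|$. Hence $\xi$ is an $O(n^{-1/2})$-Lipschitz function of $G$ on the event in (17). Extend it to a Lipschitz function on the whole space and apply Gaussian concentration. This gives deterministic numbers $\xi_n$ with $\xi-\xi_n\to0$ in probability, and in $L^2$ by (17). Therefore $\xi_n\|\psi\|^2\le-c+o(1)$. As $\|\psi\|$ is bounded, part 2 follows. ∎

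*Proof of part 3.* Work on the events of parts 1 and 2 and of (17), with $\delta=c/4$. Let $u$ be any unit harmonic tensor with $u^\top H_x(X)u\le-c/2$. Then the terms of (20) with $\mathcal K\ne\varnothing$ contribute at most $-c/4$. By symmetry of $u$, each of them is $O(\|R_{\{1\}}u\|^2)$.

Let $\mathbf U$ be the $n\times n^{\ell-1}$ reshaping of $u$. We have shown that $v^\top\mathbf U\mathbf U^\top v\ge\eta$ for a constant $\eta>0$. Since $\mathrm{tr}\,\mathbf U\mathbf U^\top=1$, at most $2/\eta$ of its eigenvalues exceed $\eta/2$. The projection of $v$ onto the corresponding eigenvectors has squared norm at least $\eta/2$. So one of these eigenvectors has overlap at least $\eta/2$ with $v$.

Among the leading $\lceil\log n\rceil$ eigenvectors of $\mathbf U\mathbf U^\top$, choose $z$ maximizing $\langle X,z^{\otimes p}\rangle$. The injective norm of $Z$ is $O(1)$ with probability tending to one (Montanari and Richard, 2014), while $\lambda\to\infty$. Thus $|\langle z,v\rangle|\ge\eta/2-o(1)$. Contracting $X$ with $z^{\otimes(p-1)}$ gives $\lambda\langle z,v\rangle^{p-1}v+O(1)$, and its normalization $\hat v$ has overlap tending to one.

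Suppose $\ell\le q$. Forming the $T_s$ costs $O(n^p)$, and applying $T_S$ costs $O(n^{\ell+|S|})=O(n^p)$. By (F4), $\Pi$ is symmetrization followed by a polynomial of bounded degree in $\sum E_{ab}$, which costs $O(n^\ell)$. Since $\|H_x(X)\|=O(1)$, a suitable $u$ is found with probability tending to one by $O(\log n)$ power iterations on $C-H_x(X)$ from a random start. The remaining steps cost $O(n^p\log n)$. ∎

### A.3 Sharpness (Corollary 3)

*Proof.* View (3) as a self-adjoint polynomial $P$ in the matrices $\Pi$ and $T_S$ on $\mathcal V$, averaging each product over its orderings. With $u$ and $B$ from (F5), define the pencils
$$M_t=\begin{pmatrix}tI&u\\u^*&B\end{pmatrix},$$
which have size $O(n^\ell)$. The Schur complement of $B$ is $tI+P$.

By Theorem 2 and (17), there are constants $0<c<C_1$ such that, with probability tending to one, $P(X)$ has an eigenvalue $-t_0$ with $t_0\in[c,C_1]$. Then $M_{t_0}(X)$ is singular.

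On pure noise, w.o.p., $P(Z)\succeq-c/2$ and the matrices $u$, $B$ and $B^{-1}$ have bounded norm. The block inverse formula then gives constants $g,C_2>0$ such that
$$\mathrm{Sp}\,M_t(Z)\subset\Sigma:=\{y:g\le|y|\le C_2\}\qquad\text{for all }t\in[c,C_1].$$
Let $M$ be the direct sum of the $M_t$ over a finite $g/2$-net of $[c,C_1]$. The summand closest to $t_0$ gives $M(X)$ an eigenvalue of modulus at most $g/2$, which lies outside $\Sigma^{g/2}$. By (17), dividing $M$ by a constant normalizes it. ∎

### A.4 Threshold Values (Proposition 4)

*Proof of part 1.* For $q=2$, recursion (2) reads $\mu_m=(1-y)\mu_{m-1}-(m-1)y\,\mu_{m-2}$. Comparison with the Hermite recursion gives $\mu_\ell(\tau^2)=\tau^\ell\,\mathrm{He}_\ell(\tau^{-1}-\tau)$. The claim follows because $\tau^{-1}-\tau$ decreases from $+\infty$. ∎

*Proof of part 2.* Each heap is represented by at least one word. For $\ell=q$, pieces of size greater than $q/2$ pairwise intersect, so distinct words in these pieces are distinct heaps. Lemma 2 therefore gives
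$$\sum_{s>q/2}\binom qsw_s\le\tau_{q,q}^{-2}\le\sum_{s\ge1}\binom qsw_s.$$
With $\rho=2-\sqrt2>1/2$, one has $\binom qsw_s=\rho^{-2q}\,\mathbb P(\mathrm{Bin}(q,\rho)=s)^2$. By the local central limit theorem, both sums are of order $\rho^{-2q}q^{-1/2}$. ∎

*Proof of part 3.* Write $y=\zeta\,(q-1)!\,\ell^{1-q}$, and put
$$\zeta_*=\max_{0\le\rho\le1}\rho^{q-1}(1-\rho)=\frac{(q-1)^{q-1}}{q^q}.$$
By (2), the ratios $\rho_m=\mu_m(y)/\mu_{m-1}(y)$ satisfy
$$\rho_m=1-y\sum_s\binom{m-1}{s-1}\frac{w_s}{\rho_{m-1}\cdots\rho_{m-s+1}}.$$
For $m\le\ell$, the coefficients with $s<q$ are $O(1/\ell)$, and the coefficient with $s=q$ is at most $\zeta$. If $\zeta<\zeta_*$ and $\ell$ is large, induction gives $\rho_m\ge1-1/q$ for all $m\le\ell$. The same holds at every smaller $y$, so $y<y_\ell$.

Now suppose that $\zeta>\zeta'>\zeta_*$ and $y<y_\ell$. Then $\rho_m\in(0,1]$ for all $m\le\ell$. For a small fixed $\eta>0$, large $\ell$ and $m\ge(1-\eta)\ell$, the coefficient with $s=q$ is at least $\zeta'$. If $\bar\rho$ is the largest of the preceding $q-1$ ratios, then
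$$\rho_m\le1-\zeta'\bar\rho^{\,1-q}\le\bar\rho-(\zeta'-\zeta_*).$$
So $\bar\rho$ falls by a fixed amount every $q-1$ steps, which contradicts positivity for large $\ell$. ∎

## References

- G. W. Anderson (2013). Convergence of the largest singular value of a polynomial in independent Wigner matrices. *Ann. Probab.* 41.
- A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
- A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang (2026). Convergence of Kikuchi matrices to Γ-independent and q-Gaussian limits. arXiv:2610.02008.
- G. Ben Arous, D. Z. Huang and J. Huang (2023). Long random matrices and tensor unfolding. *Ann. Appl. Probab.* 33.
- P. Cartier and D. Foata (1969). *Problèmes combinatoires de commutation et réarrangements.* Lecture Notes in Math. 85.
- M. Feldman and D. Donoho (2023). Sharp recovery thresholds of tensor PCA spectral algorithms. *NeurIPS*.
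- M. B. Hastings (2020). Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4.
- S. B. Hopkins, T. Schramm, J. Shi and D. Steurer (2016). Fast spectral algorithms from sum-of-squares proofs. *STOC*.
- P. K. Kothari and J. Xu (2025). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.
- D. Kunisky, C. Moore and A. S. Wein (2024). Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.
- D. Kunisky, A. S. Wein and A. S. Bandeira (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
- Z. Li (2025). A smooth computational transition in tensor PCA. arXiv:2509.09904.
- J. A. Mingo and R. Speicher (2017). *Free Probability and Random Matrices.* Springer.
- A. Montanari and E. Richard (2014). A statistical model for tensor PCA. *NeurIPS*.
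- N. Nisan (1991). Lower bounds for non-commutative computation. *STOC*.
- A. Saade, F. Krzakala and L. Zdeborová (2014). Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*.
- J. B. Shearer (1985). On a problem of Spencer. *Combinatorica* 5.
- T. Szwagier, X. Mai and J. H. de Morais Goulart (2026). A random matrix analysis of symmetric tensor unfolding. arXiv:2611.05137.
- G. X. Viennot (1986). Heaps of pieces, I. In *Combinatoire énumérative*, Lecture Notes in Math. 1234.
- A. S. Wein, A. El Alaoui and C. Moore (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.
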